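# A Short Convergence Proof for Randomized Gossip with Controlled Noise Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Hanzely, Konečný, Loizou, Richtárik and Grishchenko for gossip with controlled noise insertion. Once each node's most recent noise is subtracted from its value, the old noise cancels from the update, and the bound follows from an identity for a sum of two squares. The theorem as printed has an off-by-one index in its noise term and is false in that form. We prove it with the index corrected, for all graphs and parameters, and show that the corrected bound is an equality on complete graphs.

## 1 Introduction

The setting is average consensus on a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ edges. Node $i$ has degree $d_i$ and holds a private number $c_i$. Communicating only along edges, all nodes are to learn the mean $\bar c=\frac1n\sum_i c_i$.

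Pairwise gossip [4] does this by repeatedly averaging the values at the ends of a random edge. In the variant of Hanzely et al. [1], both endpoints first withdraw the noise they inserted last time and insert fresh noise of smaller variance. The main theorem of [1] bounds the expected error after $k$ steps. The difficulty in proving it is that the withdrawn noise has already spread through the network, so it is correlated with the values being averaged.

### 1.1 Related Work on Average Consensus with Noise

Inserting noise and later withdrawing it was studied for synchronous consensus by Manitara and Hadjicostis [5] and by Mo and Murray [6]. The gossip theorem is stated in [1], with the proof deferred to [2]; see also [3]. We know of no other proof. That argument expands the one-step change in the error of the noisy iterate. This produces products of old noise with the current values at both endpoints, which are controlled by auxiliary lemmas on independence, moments and correlations. (We describe the appendix of [2] from memory. Nothing below depends on it.)

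Several of our ingredients are known.

- The contraction estimate for noiseless gossip goes back to [4], and the dual framework to Gower and Richtárik [8].
- The recursion we arrive at has the form of the *compensating* rule for quantized gossip, whose mean square error was analyzed by Carli, Fagnani, Frasca and Zampieri [7, Section 3.2]. It is also an inexact dual ascent method in the sense of [9].
- As we recall, the binomial moment in Step 2 of our proof occurs in [2], as does a correlation identity equivalent to Step 3. Likewise, the synchronous analysis in [6] regroups the telescoping noise into independent terms.

### 1.2 Main Contributions

**A shorter proof.** We analyze the iterate minus the outstanding noise. This vector has constant sum, and its update involves only fresh noise. Its squared error obeys an exact pathwise identity with no product of noise and state. No correlation between one node's old noise and another node's value has to be computed or bounded, and the only estimate is the definition of algebraic connectivity. The whole proof is Appendix A.1.

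**A corrected index.** The bound printed in [1, Theorem 2] has $\psi^t$ where Theorem 1 below has $\psi^{t-1}$. The hypotheses, rate and constants are otherwise identical. The change is forced, since Section 4 gives counterexamples to the printed form. The printed inequality does hold verbatim if the powers of the decay factor start at one instead of zero (Corollary 2).

## 2 Technical Preliminaries

**Gossip Setup.** Let $\mathbf A\in\mathbb R^{m\times n}$ be the incidence matrix, so that $(\mathbf Az)_e=z_i-z_j$ for $e=(i,j)$. Since $\mathcal G$ is connected, the range of $\mathbf A^\top$ is $\mathbf 1^\perp$. The algebraic connectivity $\alpha(\mathcal G)$ is the least eigenvalue of $\mathbf A^\top\mathbf A$ on $\mathbf 1^\perp$, so

$$
\sum_{(i,j)\in\mathcal E}(z_i-z_j)^2\ \ge\ \alpha(\mathcal G)\|z\|^2\qquad\text{for all } z\perp\mathbf 1. \tag{1}
$$

Also $\alpha(\mathcal G)\le\operatorname{tr}(\mathbf A^\top\mathbf A)=2m$.

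**Primal and Dual Errors.** The vector $x^*=\bar c\mathbf 1$ is the projection of $c$ onto $\{x:\mathbf Ax=0\}$. The dual of this projection problem is to maximize

$$
D(y)=-(\mathbf Ac)^\top y-\tfrac12\|\mathbf A^\top y\|^2=\tfrac12\|c\|^2-\tfrac12\|x(y)\|^2,
\qquad x(y):=c+\mathbf A^\top y .
$$

As $y$ varies, $x(y)$ ranges over $x^*+\mathbf 1^\perp$. By Pythagoras, any maximizer $y^*$ therefore satisfies

$$
D(y^*)-D(y)=\tfrac12\|x(y)-x^*\|^2. \tag{2}
$$

## 3 Convergence of Gossip with Controlled Noise Insertion

Node $i$ has a variance $\sigma_i^2\ge0$ and a decay factor $0\le\phi_i<1$. The samples $v_i^s\sim N(0,\sigma_i^2)$, for $i\in\mathcal V$ and $s\ge0$, are independent of each other and of the chosen edges. At iteration $t$, the counter $t_i$ is the number of earlier iterations whose edge contained $i$. We use the convention $0^0=1$.

We restate the algorithm of [1], writing $u_i^t$ for the noise most recently inserted by node $i$.

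> **Algorithm 1** (Hanzely et al. [1]). Start from $x^0=c$ and $u^0=0$. For $t=0,1,2,\dots$:
>
> 1. Draw a uniform edge $e=(i,j)$, independently of the past.
> 2. For $l\in\{i,j\}$, put $u_l^{t+1}=\phi_l^{t_l}v_l^{t_l}$ and $w_l=u_l^{t+1}-u_l^t$.
> 3. Put $x_i^{t+1}=x_j^{t+1}=\frac12(x_i^t+w_i+x_j^t+w_j)$.
>
> All other coordinates of $x$ and $u$ stay the same.

The result of [1] is phrased in terms of dual iterates $y^t$, which are not specified there for the noisy method. Noise changes the sum of the values, so in general $x^t$ is not of the form $x(y)$. We apply the usual dual gossip step to the masked values: $y^0=0$, and iteration $t$ adds

$$
\tfrac12\big[(x_j^t+w_j)-(x_i^t+w_i)\big]
$$

to coordinate $e$ of $y$. The update of $x$ then reads $x^{t+1}-x^t=u^{t+1}-u^t+\mathbf A^\top(y^{t+1}-y^t)$, so

$$
x(y^t)=x^t-u^t. \tag{3}
$$

One may instead read the dual gap as a name for the primal error $\frac12\|x^t-x^*\|^2$, following [2, Lemma 1]. The theorem covers both readings.

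**Theorem 1.** *Let*

$$
\rho=1-\frac{\alpha(\mathcal G)}{2m},\qquad
q_i=1-\frac{d_i}{m}(1-\phi_i^2),\qquad
S=\sum_{i=1}^n d_i\sigma_i^2,\qquad
\psi^t=\frac1S\sum_{i=1}^n d_i\sigma_i^2\,(q_i)^t,
$$

*with $\psi^t=0$ if $S=0$. For every $k\ge1$,*

$$
\mathbb E\big[D(y^*)-D(y^k)\big]
=\tfrac12\,\mathbb E\|x^k-x^*\|^2
\le\rho^k\big(D(y^*)-D(y^0)\big)+\frac{S}{4m}\sum_{t=1}^k\rho^{k-t}\psi^{t-1}. \tag{4}
$$

*If $\mathcal G$ is complete, equality holds.*

The conclusions of [1] about rates are unaffected by the corrected index. For example, if $q_i<\rho$ for all $i$, summing the geometric series bounds the noise term by $\frac{\rho^k}{4m}\sum_i d_i\sigma_i^2/(\rho-q_i)$. The error is then $O(\rho^k)$, as for noiseless gossip.

Part (a) of the next statement is the counterpart of [1, Corollary 3]. Part (b) recovers the printed form of the theorem.

**Corollary 2.** *Write $\Delta_0=D(y^*)-D(y^0)$, and let $k\ge1$.*

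*(a) Let $\phi_i=\sqrt{1-\gamma/d_i}$ with $0<\gamma\le\min_i d_i$, and put $\theta=1-\min\{\alpha(\mathcal G)/(2m),\,\gamma/m\}$. Then*

$$
\mathbb E\big[D(y^*)-D(y^k)\big]\le\theta^k\Delta_0+\frac{S}{4m}\,k\,\theta^{k-1}.
$$

*(b) For arbitrary parameters, if Algorithm 1 is run with $u_l^{t+1}=\phi_l^{t_l+1}v_l^{t_l}$, then*

$$
\mathbb E\big[D(y^*)-D(y^k)\big]\le\rho^k\Delta_0+\frac{S}{4m}\sum_{t=1}^k\rho^{k-t}\psi^{t}. \tag{5}
$$

## 4 Examples

In [1], inequality (5) is asserted for Algorithm 1 itself. The following exact computations show that it fails there.

**Complete graphs.** Take the triangle with $c=0$, $\sigma_i=1$ and $\phi_i=0$. After one step, two nodes hold the mean of two independent standard Gaussians and the third holds $0$. Thus $\frac12\mathbb E\|x^1-x^*\|^2=\frac12$. Here $S/(4m)=\frac12$, $\psi^0=1$ and $\psi^1=\frac13$, so (4) gives $\frac12$ while (5) gives $\frac16$.

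More generally, take any complete graph with $n\ge3$ and $S>0$. Then $\rho>0$ and $\psi^0>\psi^1\ge\psi^2\ge\cdots$. Since (4) is an equality, (5) fails for every $k\ge1$, every $c$ and all decay factors.

**A path.** Take the path on three nodes with $c=0$ and all $\phi_i=0$. Let $\sigma_i=1$ at the middle node and $\sigma_i=0$ at the ends. Then $\psi^1=0$, so the right side of (5) vanishes at $k=1$. But $x^1$ is $(v/2,v/2,0)$ or its mirror image, with $v$ a standard Gaussian. Hence (5) fails under any reading of the dual gap for which a zero gap means that the nodes agree.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Put

$$
z^t=x^t-u^t-x^*.
$$

By (2) and (3), $D(y^*)-D(y^t)=\frac12\|z^t\|^2$.

**Step 1: The old noise cancels.** Let iteration $t$ use the edge $(i,j)$, with fresh noises $a=u_i^{t+1}$ and $b=u_j^{t+1}$. The two values being averaged are $\bar c+z_i^t+a$ and $\bar c+z_j^t+b$. Hence

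$$
z_i^{t+1}=\frac{z_i^t+z_j^t}{2}-\frac{a-b}{2},\qquad
z_j^{t+1}=\frac{z_i^t+z_j^t}{2}+\frac{a-b}{2}, \tag{6}
$$

and the other coordinates do not change. The sum of the coordinates is preserved and is initially zero, so $z^t\perp\mathbf 1$ for all $t$. Squaring and adding in (6) gives

$$
\|z^{t+1}\|^2=\|z^t\|^2-\tfrac12(z_i^t-z_j^t)^2+\tfrac12(a-b)^2. \tag{7}
$$

**Step 2: Take expectations.** The edge is uniform and independent of $z^t$ and of the counters. By (1),

$$
\mathbb E(z_i^t-z_j^t)^2\ge\frac{\alpha(\mathcal G)}{m}\,\mathbb E\|z^t\|^2 .
$$

Given the edge and the past, $a$ and $b$ are independent and centered, with variances $\sigma_i^2\phi_i^{2t_i}$ and $\sigma_j^2\phi_j^{2t_j}$. Each iteration selects node $l$ with probability $d_l/m$, so $t_l\sim\mathrm{Bin}(t,d_l/m)$ and $\mathbb E\,\phi_l^{2t_l}=(q_l)^t$. Therefore

$$
\mathbb E(a-b)^2=\sum_{l=1}^n\frac{d_l}{m}\,\sigma_l^2\,(q_l)^t=\frac Sm\,\psi^t .
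$$

Substituting into (7),

$$
\tfrac12\mathbb E\|z^{t+1}\|^2\le\rho\cdot\tfrac12\mathbb E\|z^t\|^2+\frac{S}{4m}\,\psi^t .
$$

Since $\rho\ge0$, iterating over $t=0,\dots,k-1$ gives the bound (4) on the dual gap. The only estimate used was (1). It is an equality on a complete graph, where $\mathbf A^\top\mathbf A=n\mathbf I-\mathbf 1\mathbf 1^\top$.

**Step 3: The primal error has the same mean.** Fix a node $i$ and condition on the first $k$ edges. If none contains $i$, then $x_i^k-\bar c=z_i^k$. Otherwise apply (6) at the last iteration $t<k$ whose edge contains $i$. With $h=z_i^t+z_j^t+b$, it gives

$$
z_i^k=\frac{h-a}{2},\qquad x_i^k-\bar c=z_i^k+a=\frac{h+a}{2}.
$$

Given the edges, $a$ is a fixed multiple of the centered sample $v_i^{t_i}$, while $h$ depends only on other samples. So $ah$ has conditional mean zero, and the two displayed quantities have the same conditional second moment. Averaging over the edges and summing over $i$ gives $\mathbb E\|x^k-x^*\|^2=\mathbb E\|z^k\|^2$. $\qquad\blacksquare$

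Gaussianity was not used. The proof applies to any independent centered samples with variances $\sigma_i^2$.

### A.2 Proof of Corollary 2

(a) Here $q_i=1-\gamma/m$ for every $i$. Each of the $k$ terms $\rho^{k-t}\psi^{t-1}$ in (4) is therefore at most $\theta^{k-1}$.

(b) The modified method is Algorithm 1 with $\sigma_i$ replaced by $\phi_i\sigma_i$. Since $d_i\le m$, we have $\phi_i^2\le q_i$, and so $\sum_i d_i\phi_i^2\sigma_i^2(q_i)^{t-1}\le S\psi^t$. Now apply (4). $\qquad\blacksquare$

## References

[1] F. Hanzely, J. Konečný, N. Loizou, P. Richtárik, D. Grishchenko. A privacy preserving randomized gossip algorithm via controlled noise insertion. arXiv:1901.09367, 2019.

[2] F. Hanzely, J. Konečný, N. Loizou, P. Richtárik, D. Grishchenko. Privacy preserving randomized gossip algorithms. arXiv:1706.07636, 2017.

[3] N. Loizou. *Randomized Iterative Methods for Linear Systems: Momentum, Inexactness and Gossip.* PhD thesis, arXiv:1909.12176, 2019.

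[4] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Transactions on Information Theory* 52(6), 2006.

[5] N. E. Manitara, C. N. Hadjicostis. Privacy-preserving asymptotic average consensus. *European Control Conference*, 2013.

[6] Y. Mo, R. M. Murray. Privacy preserving average consensus. *IEEE Transactions on Automatic Control* 62(2), 2017.

[7] R. Carli, F. Fagnani, P. Frasca, S. Zampieri. Gossip consensus algorithms via quantized communication. *Automatica* 46(1), 2010; arXiv:0907.0748.

[8] R. M. Gower, P. Richtárik. Stochastic dual ascent for solving linear systems. arXiv:1512.06890, 2015.

[9] N. Loizou, P. Richtárik. Convergence analysis of inexact randomized iterative methods. arXiv:1903.07971, 2019.
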